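\documentclass[reqno,11pt]{amsart}
\usepackage{amssymb,natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\cP}{\mathcal P}
\newcommand{\cX}{\mathcal X}
\newcommand{\lp}{\underline p}

\begin{document}

\title[Dynamic discrete choice with separable payoffs]{Nonparametric Identification and Estimation of Dynamic Discrete Choice Models with Separable Payoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study stationary dynamic binary choice when neither the payoffs nor the distribution of the utility shocks is parametric. In monotone stopping and renewal models with a given discount factor, both are identified up to location and scale if two continuous state variables do not interact in the payoff. This holds for every model in the class and uses no exclusion restriction, special regressor or large support. The argument turns separability into an integral equation with a positive kernel for the derivative of the quantile function. The identified set for the discount factor consists of isolated points unless a myopic model fits the data, and it is a single point under a condition on observables. With two unbounded autoregressive states of unequal persistence, we identify the discount factor, the entire shock distribution and, separately, the distribution that the agent believes in. For additive payoffs and known smooth transitions, least squares estimates the model at the one-dimensional nonparametric rate. As an application, quitting decisions identify taxi drivers' utility of income.

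\medskip\noindent
\textbf{Keywords:} Nonparametric identification, Dynamic discrete choice model, Additive separability, Discount factor, Optimal stopping

\medskip\noindent
\textbf{JEL:} C14, C25, C41, D91
\end{abstract}

\maketitle

\section{Introduction}

A dynamic discrete choice (DDC) model in the tradition of \citet{rust87} has three unknown parts: the payoffs, the distribution of the utility shocks, and the discount factor. Choices cannot reveal all three without restrictions \citep{rust94,mt02}. Applied work usually fixes the last two. \citet[henceforth BSX]{bsx16} showed that the shock distribution can be left free if the payoffs are known up to finitely many coefficients. Either way, one unknown function is given a parametric form, and conclusions about the other depend on that form.

This paper shows that a large class of binary models needs neither parametric form. We restrict the payoffs only by omitting one interaction:
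\[
u(x_1,x_2,z)=u^{(1)}(x_1,z)+u^{(2)}(x_2,z).
\]
Here $x_1$ and $x_2$ are continuous state variables, $z$ collects any others, and both functions are unknown. For example, a taxi driver values income and dislikes hours, and we do not specify how. Both variables may affect current payoffs as well as the future, and both may have bounded support.

In a static model, separability reveals the shock distribution because only one transformation of the choice probability removes the interaction between $x_1$ and $x_2$. This reasoning fails for a forward-looking agent. Her option value creates an interaction of its own, which depends on the very distribution we seek. Our main observation is that in monotone stopping and renewal models, this interaction is a \emph{positive} linear functional of the derivative of the quantile function. That derivative therefore solves an integral equation whose kernel is positive and can be computed from the data. Since the true derivative is a positive solution, the equation is automatically a contraction.

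Theorem~\ref{th:main} uses this to identify the payoffs and the shock distribution by an explicit series. Theorem~\ref{th:beta} characterizes the identified set for the discount factor. Theorem~\ref{th:ar} treats unbounded autoregressive states, where one can also dispense with the assumption that the agent knows the distribution of her own shocks. Theorem~\ref{th:rate} gives an estimator whose rate does not depend on the number of state variables.

\subsection{Literature}
Our starting point is BSX, who build on \citet{hm93} and \citet{sl12}. We take two ideas from them: the model is linear in the quantile function, and conditioning on the choice probability gives a one-dimensional integral equation. They assume linear-index payoffs, a known discount factor, and norm and rank conditions on endogenous objects (their Assumptions 5 and 6). We need no parametric payoffs and no such norm or rank condition. In exchange, we restrict the transitions and require monotone choice probabilities. Proposition~\ref{pr:other} shows that some restriction on the transitions is necessary.

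Other point identification results for the shock distribution rely on an observed component of the payoff \citep{a10} or on exclusion restrictions \citep{b14,c17}. With finitely many states, \citet{nt14}, \citet{cc23} and \citet{ns24} work with identified sets. Results on the discount factor generally take the shock distribution as known \citep{ksss18,ad20,ll26}. The closest is \citet{hks26}, who use shape restrictions, including zero cross-differences, to identify the discount factor and nonparametric payoffs with finitely many states and a known distribution. We show that with continuous states, the same restriction reveals the distribution too.

For static models, identification with both functions unknown goes back to \citet{m92}. For the additive case see \citet{s59}, \citet{d60}, \citet{h01} and \citet{hm07}. Preservation of supermodularity by Bellman operators is a classical theme \citep{t98}, and positive operators have been used to identify Euler equations \citep{ehlls21}.

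\section{Single Agent Dynamic Discrete Choice Model}

In each period an agent observes a state $X_t\in\cX$ and shocks $\epsilon_t=(\epsilon_{0t},\epsilon_{1t})$, and chooses $Y_t\in\{0,1\}$. Action $a$ pays $u_a(X_t)+\epsilon_{at}$. The horizon is infinite and the discount factor is $\beta\in[0,1)$. Write $P_a\phi(x)=\E[\phi(X')\mid X=x,Y=a]$, where $X'$ is the next state. If action $0$ ends the problem, we set $P_0=0$ and read $u_0$ as the terminal payoff. The data reveal $P_0$, $P_1$ and the choice probability $p(x)=\mathbb P(Y=1\mid X=x)$ on $\cX$. All functions are measurable, and $c,C$ denote positive constants that may change from line to line.

\subsection{A linear equation for the quantile function}

\begin{assumption}\label{as:ci}
The shock $\epsilon_t$ is integrable, identically distributed over time, and independent of $X_t$ and of the past. The law of $X_{t+1}$ depends on the history only through $(X_t,Y_t)$. The distribution function $F$ of $\eta=\epsilon_0-\epsilon_1$ has a positive, bounded and continuously differentiable density $f$ on $\R$.
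\end{assumption}

\noindent This is the usual conditional independence condition. Absorb $\E\epsilon_0$ into the payoffs, and let $S(r)=\E\max(r-\eta,0)$, so that $S'=F$. For bounded payoffs, the expected value function $V$ is the unique bounded solution of
\begin{equation}\label{bellman}
V=u_0+\beta P_0V+S(v),\qquad v=u_1-u_0+\beta(P_1-P_0)V,
\end{equation}
and $p=F(v)$. Let $Q=F^{-1}$, $q=Q'$ and $\Psi=S\circ Q$, so that $\Psi'(\tau)=\tau q(\tau)$. Eliminating $V$ gives
\begin{equation}\label{linear}
Q(p)=w+K_\beta\Psi(p),
\end{equation}
where
\[
K_\beta=\beta(P_1-P_0)(I-\beta P_0)^{-1},\qquad w=u_1-u_0+K_\beta u_0 .
\]
This is a form of the recursion in BSX. Conversely, if $(\beta,w,F)$ satisfies \eqref{linear}, then $V=(I-\beta P_0)^{-1}\Psi(p)$ solves \eqref{bellman} with $(u_0,u_1)=(0,w)$. Hence \eqref{linear} contains all the restrictions of the model.

As in \citet{mt02}, payoffs affect choices only through the net payoff $w$, which equals $u_1$ when $u_0=0$. Our targets are therefore $\beta$, $w$ and $F$. We say that $(w,F)$ is \emph{identified up to location and scale} if any other structure $(\tilde w,\tilde F)$ that generates $p$ satisfies $\tilde w=\lambda w+c_1$ and $\tilde Q(p)=\lambda Q(p)+c_2$ for some $\lambda>0$ and $c_1,c_2\in\R$. This concerns $Q$ on the range of $p$, since the rest of $Q$ enters \eqref{linear} only through an additive constant in $\Psi$. Because $K_\beta$ maps constants to constants, it suffices to identify $q$ on that range up to scale.

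\subsection{Separable payoffs and monotone dynamics}
Let $x=(x_1,x_2,z)$ range over $\cX=[0,1]^2\times\mathcal Z$, where $\mathcal Z$ is any Borel set in a Euclidean space. For a rectangle $R=[a_1,b_1]\times[a_2,b_2]\times\{z\}$ with area $|R|$, put
\[
\Delta_R\phi=\phi(b_1,b_2,z)-\phi(b_1,a_2,z)-\phi(a_1,b_2,z)+\phi(a_1,a_2,z).
\]
Call $\phi$ \emph{separable} if $\Delta_R\phi=0$ for all $R$, and \emph{supermodular} if $\Delta_R\phi\ge0$ for all $R$.

\begin{assumption}\label{as:sep}
The payoffs $u_0$ and $u_1$ are bounded and separable.
\end{assumption}

\noindent The next two assumptions involve only observable objects.

\begin{assumption}\label{as:tr}
For every bounded supermodular $\phi$ and every rectangle $R$,
\[
0\le\Delta_RP_0\phi\le\Delta_RP_1\phi .
\]
For $\phi(x)=x_1x_2$, also $\Delta_RP_1\phi\le|R|$.
\end{assumption}

\noindent The leading case is that under action $1$,
\begin{equation}\label{motion}
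X_1'=m_1(x_1,z,\nu),\qquad X_2'=m_2(x_2,z,\nu),\qquad Z'=m_3(z,\nu),
\end{equation}
where the innovation $\nu$ has any distribution and, for $i=1,2$, the slope of $m_i$ in $x_i$ lies in $[0,1]$. Each value of $\nu$ then maps a rectangle onto a rectangle of no larger area. So Assumption~\ref{as:tr} holds if action $0$ is terminal, as in exit, adoption or retirement. It also holds if action $0$ erases $x_1$ or $x_2$, as when replacing a machine resets its wear while its price keeps evolving. In both cases $\Delta_RP_0\phi=0$.

\begin{assumption}\label{as:p}
(i) The slopes of $p$ in $x_1$ and in $x_2$ lie in an interval $[c,C]\subset(0,\infty)$, and $|\Delta_Rp|\le C|R|$ for all $R$. (ii) The range of $p$ is an interval $\cP=[\lp,\overline p]$. The pair $(X_1,X_2)$ has a density given $Z$, and the density of $p(X)$ is positive almost everywhere on $\cP$.
\end{assumption}

\noindent Slopes are difference quotients, so kinks are allowed. Reversing an axis leaves Assumptions \ref{as:sep} and \ref{as:tr} unchanged, so the directions of monotonicity do not matter. Part (ii) is essentially the support condition of BSX. Part (i) follows from monotone payoffs.

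\begin{lemma}\label{le:prim}
Suppose that Assumptions \ref{as:ci} and \ref{as:sep} hold and that action $1$ obeys \eqref{motion}. Suppose that action $0$ is terminal or draws the next state from a fixed distribution. If the slopes of $w$ in $x_1$ and $x_2$ lie between two positive constants, then Assumption \ref{as:p}(i) holds.
\end{lemma}

\section{Identification}

We first consider a myopic agent, then a forward-looking agent with known $\beta$, and then unknown $\beta$.

Let $\B$ be the space of bounded functions on $\cX$. Equalities and inequalities in $\B$ are understood to hold for every $z$ and almost every $(x_1,x_2)$, and $\B$ carries the corresponding supremum norm. Call a bounded $\phi$ \emph{regular} if $|\Delta_R\phi|\le C|R|$ for all $R$. A regular function has a cross derivative $D\phi\in\B$, defined by $\Delta_R\phi=\int_RD\phi$. It is separable exactly when $D\phi=0$.

\subsection{Intermediate step: the myopic agent}
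Put $\gamma=\partial_1p\,\partial_2p$, which is bounded above and away from zero. If $h$ has a Lipschitz derivative on $\cP$, then differentiating $\partial_1h(p)=h'(p)\partial_1p$ weakly in $x_2$ gives
\begin{equation}\label{chain}
Dh(p)=\gamma\,h''(p)+h'(p)\,Dp .
\end{equation}
When $\beta=0$, the function $Q(p)=w$ is separable, so $q'(p)/q(p)=-Dp/\gamma$. Thus $q$ is proportional to
\[
q_0(\tau)=\exp\Big(-\int_{\lp}^{\tau}\E\big[Dp/\gamma\mid p(X)=r\big]\,dr\Big).
\]
This is the classical transformation to additivity \citep{s59}. The function $q_0$ can be computed from the data whatever the true $\beta$, and it is always continuous and strictly positive.

\subsection{Payoffs and the shock distribution}
The transitions act on cross derivatives in a simple way. If $|D\phi|\le C$, then $Cx_1x_2\pm\phi$ are supermodular, so Assumption~\ref{as:tr} gives $|\Delta_RP_a\phi|\le C|R|$. Thus $P_a$ preserves regularity. The same argument with $C=0$ shows that it preserves separability, so $w$ is separable. Every element of $\B$ is the cross derivative of its double integral. Hence the relation
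\[
DP_a\phi=T_aD\phi
\]
defines linear operators $T_0,T_1$ on $\B$. By Assumption~\ref{as:tr}, $T_0$ and $M=T_1-T_0$ are positive, meaning that they preserve nonnegativity, and $T_11\le1$.

In operator products, let $p$ stand for multiplication by $p$. Define
\[
T=T_0+pM,\qquad N_\beta=\sum_{t\ge1}\beta^tT^{t-1},\qquad \Omega_\beta=MN_\beta .
\]
These operators are positive. The series converges because $0\le T\le T_1$. For Lipschitz $g$ on $\cP$, put
\[
L_\beta g=\gamma\,g'(p)+g(p)\,Dp-\Omega_\beta[\gamma\,g(p)] .
\]

\begin{lemma}\label{le:id}
Suppose that Assumptions \ref{as:tr} and \ref{as:p} hold. Let $h'$ be Lipschitz on $\cP$, and let $\psi_h'(\tau)=\tau h'(\tau)$. Then $I+\Omega_\beta p$ is invertible, and
\[
L_\beta h'=(I+\Omega_\beta p)\,D\big[h(p)-K_\beta\psi_h(p)\big].
\]
In particular, $h(p)-K_\beta\psi_h(p)$ is separable if and only if $L_\beta h'=0$.
\end{lemma}

\noindent Taking $h=Q$ gives $L_\beta q=0$, or
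\begin{equation}\label{key}
DQ(p)=\Omega_\beta[\gamma\,q(p)] .
\end{equation}
The payoffs have disappeared. The term $\gamma q(p)=f(v)\,\partial_1v\,\partial_2v$ is the interaction created by one period's option to choose. The operator $\Omega_\beta$ discounts and adds these interactions over future periods.

To solve \eqref{key}, define positive operators $J:\B\to C(\cP)$ and $A_\beta:C(\cP)\to C(\cP)$ by
\[
J\xi(\tau)=q_0(\tau)\int_{\lp}^{\tau}\frac{\E[\xi/\gamma\mid p(X)=r]}{q_0(r)}\,dr,
\qquad A_\beta g=J\,\Omega_\beta[\gamma\,g(p)] .
\]
Suppose that $L_\beta g=\xi$. Dividing by $\gamma$ and conditioning on $p(X)=\tau$ gives, for almost every $\tau$,
\[
q_0(\tau)\,(g/q_0)'(\tau)=\E\big[\big(\Omega_\beta[\gamma g(p)]+\xi\big)/\gamma\mid p(X)=\tau\big].
\]
Integrating, we obtain
\begin{equation}\label{fredholm}
g=g(\lp)\,q_0+A_\beta g+J\xi .
\end{equation}

\begin{theorem}\label{th:main}
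Suppose that Assumptions \ref{as:ci}--\ref{as:p} hold, and fix the scale by $q(\lp)=1$. Then $A_\beta$ is a contraction in a norm equivalent to the supremum norm, and
\begin{equation}\label{series}
q=\sum_{n\ge0}A_\beta^{\,n}q_0\quad\text{on }\cP .
\end{equation}
Hence, given $\beta$, the pair $(w,F)$ is identified up to location and scale.
\end{theorem}

\begin{proof}
By \eqref{key} and \eqref{fredholm}, $q=q_0+A_\beta q$. Both $q$ and $q_0$ are continuous and strictly positive. So $A_\beta q\le\alpha q$, where $\alpha=1-\min_{\cP}(q_0/q)<1$. If $|g|\le q$, positivity gives $|A_\beta g|\le A_\beta q\le\alpha q$. Thus $A_\beta$ has norm at most $\alpha$ when $C(\cP)$ is normed by $\max|g|/q$, and \eqref{series} follows. Its right side depends only on $\beta$ and the data. Integration gives $Q$ and $\Psi$ up to constants, and \eqref{linear} then gives $w$.
\end{proof}

The first term of \eqref{series} is the static answer, and the other terms correct it for option values. Since $q/q_0$ is nondecreasing, a researcher who ignores them recovers a concave transformation of the true index $v$.

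\subsection{The discount factor}
Equation \eqref{key} holds at every state, whereas Theorem~\ref{th:main} uses only its average over each level set of $p$. The remaining restrictions are informative about $\beta$. Let $\mathcal B$ be the set of $b\in[0,1)$ such that some structure with discount factor $b$ satisfies Assumptions \ref{as:ci} and \ref{as:sep} and generates $p$. Define
\[
\kappa=M1=D\big\{(P_1-P_0)(x_1x_2)\big\},
\]
which measures the additional joint persistence of $x_1$ and $x_2$ under action $1$.

\begin{assumption}\label{as:k}
The function $\kappa$ is continuous in $(x_1,x_2)$. There are states $x^n,y^n$ with $p(x^n)=p(y^n)\to\lp$, $\kappa(x^n)>0$ and $\kappa(y^n)/\kappa(x^n)\to0$.
\end{assumption}

\noindent With two state variables, this holds if $\kappa$ is continuous, positive inside the square, and zero on the edge $x_2=0$. For example, let two stocks run down as $X_i'=\max(x_i-\nu_i,0)$ until the agent stops or restocks, where $\nu$ has a positive density on $[0,\infty)^2$. Then $\kappa(x)=\mathbb P(\nu_1<x_1,\nu_2<x_2)$. With the axes reversed, the same example describes variables that accumulate up to a ceiling.

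\begin{lemma}\label{le:mp}
Suppose that Assumptions \ref{as:ci}--\ref{as:k} hold, and let $\sigma\in\B$ be bounded below by a positive constant. Then no $g\in C^1(\cP)$ satisfies $L_\beta g=M\sigma$.
\end{lemma}

\begin{theorem}\label{th:beta}
Suppose that Assumptions \ref{as:ci}--\ref{as:p} hold.
\begin{enumerate}
\item[(i)] $b\in\mathcal B$ if and only if $\sum_nA_b^nq_0$ converges uniformly to a function $q_b\in C^1(\cP)$ with $L_bq_b=0$.
\item[(ii)] Every point of $\mathcal B$ is isolated, unless some strictly increasing function of $p$ is separable.
\item[(iii)] If Assumption~\ref{as:k} also holds, then $\mathcal B=\{\beta\}$. So $\beta$ is identified, and $(w,F)$ is identified up to location and scale.
\end{enumerate}
\end{theorem}

\noindent By (i), the joint identified set for two functions and a scalar can be found by a search over the scalar. Part (ii) uses an analyticity argument like that of \citet{ad20}, with $F$ now unknown. Its exception is that a myopic model fits the data, and this case does occur. In the Monte Carlo design of BSX, for instance, payoffs are linear and the two states are equally persistent, so $p$ is a function of one linear index.

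\subsection{Unbounded states and beliefs about the shocks}
We now replace Assumptions \ref{as:sep}--\ref{as:k} by a common specification that allows unbounded states.

\begin{assumption}\label{as:ar}
(i) $\cX=\mathcal U^2$ for a closed, possibly unbounded, interval $\mathcal U$. (ii) Under action $1$, $X_i'=\rho_ix_i+\nu_i$, where $0<\rho_2\le\rho_1\le1$ and the innovation vectors $\nu$ are i.i.d.\ and integrable. (iii) Action $0$ is terminal, or draws the next state from a fixed distribution with a finite mean. (iv) $w=w_1(x_1)+w_2(x_2)$, with slopes between two positive constants. (v) $f$ vanishes at $\pm\infty$.
\end{assumption}

\noindent The constants in (iv) are not known to the researcher, and $\nu_1,\nu_2$ may be dependent. After a constant is absorbed into $w$, the model is
\begin{equation}\label{stop}
v=w+\beta P_1S(v),\qquad p=F(v),
\end{equation}
where $v$ is the unique solution with at most linear growth.

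BSX point out that the shock distribution has two roles: it generates current choices, and it describes what the agent expects of the future. To distinguish them, suppose that the agent believes future values of $\eta$ to be i.i.d.\ with a distribution $G$, which satisfies the same conditions as $F$. Then \eqref{stop} holds with $S$ replaced by $S_G(r)=\int_{-\infty}^rG$, and still $p=F(v)$.

\begin{theorem}\label{th:ar}
Consider the structures that satisfy Assumptions \ref{as:ci} and \ref{as:ar}.
\begin{enumerate}
\item[(i)] Given $\beta$, the pair $(w,F)$ is identified up to location and scale.
\item[(ii)] If $\mathcal U=\R$ and $\rho_2<\rho_1$, then $\beta$ is identified as well, and the identification of $F$ extends to the whole line.
\item[(iii)] In case (ii), suppose that $\beta>0$ and that the characteristic function of $\nu$ has no zeros. Then the conclusion remains true when $G$ is unknown and may differ from $F$. Moreover, $G$ is identified up to the same change of location and scale as $F$.
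\end{enumerate}
\end{theorem}

\noindent By (iii), choices alone can reject the hypothesis that agents hold correct beliefs about the distribution of shocks that the researcher never sees. Unlike Theorems \ref{th:main} and \ref{th:beta}, parts (ii) and (iii) use distant states, although the choice probability is held fixed as the state moves away.

\subsection{Other transitions}
Without Assumption~\ref{as:tr}, identification can fail. For given data, however, it fails only at exceptional discount factors.

\begin{proposition}\label{pr:other}
Let $\cX=[0,1]^2$. Suppose that the transitions have densities with bounded cross derivatives in the current state. Consider the structures that satisfy Assumption~\ref{as:ci} and have bounded separable $w$.
\begin{enumerate}
\item[(i)] For any data that satisfy Assumption~\ref{as:p}, there is a set $\mathcal E$ with no accumulation point in $[0,1)$ such that, given any $\beta\notin\mathcal E$, the pair $(w,F)$ is identified up to location and scale.
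\item[(ii)] For every $\beta\in(0,1)$, there are data that satisfy Assumption~\ref{as:p} and are generated at that $\beta$ both by logistic shocks and by normal shocks.
\end{enumerate}
\end{proposition}

\section{Nonparametric Estimation}

Formula \eqref{series} involves second derivatives of $p$, which are hard to estimate. We now show that this causes no loss in the rate of convergence. Let $\cX=[0,1]^k$, with $k\ge2$ and $z=(x_3,\dots,x_k)$, and let $w$ be additive in all $k$ variables. Let $L^2_\circ$ be Lebesgue $L^2(\cX)$ modulo constants, with norm $\|\phi\|_\circ=\|\phi-\int\phi\|_2$. In this section we replace $S(r)$ by $\int_0^rF$, which only shifts $w$ by a constant.

Fix an integer $s\ge3$ and constants $\bar\beta<1$ and $\bar C$, and put $B=1+2k\bar C/(1-\bar\beta)$. Let $\Theta$ consist of the triples $\vartheta=(\beta,w,F)$ such that:
\begin{itemize}
\item $0\le\beta\le\bar\beta$;
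\item $w=\sum_jw_j(x_j)$, with $\|w\|_\circ=1$ and $\|w_j\|_{C^s}\le\bar C$;
\item $F$ satisfies Assumption~\ref{as:ci}, and on $[-B,B]$ we have $\|F\|_{C^s}\le\bar C$ and $f\ge1/\bar C$.
\end{itemize}
Let $p_\vartheta$ be the choice probability implied by \eqref{bellman} with $(u_0,u_1)=(0,w)$. The estimator $\hat\vartheta=(\hat\beta,\hat w,\hat F)$ is any point of $\Theta$ at which
\[
\sum_{i=1}^n\big(Y_i-p_\vartheta(X_i)\big)^2
\]
is within $1$ of its infimum. If $\beta$ is known, it is held at its true value.

\begin{assumption}\label{as:est}
(i) The true structure lies in $\Theta$. (ii) The observations $(X_i,Y_i)$ are i.i.d., and the density of $X$ is bounded above and away from zero. (iii) The transitions are known. They have bounded densities with bounded continuous derivatives up to order three in the current state.
\end{assumption}

\noindent These conditions are compatible with the earlier ones. For example, take $k=2$, a terminal action $0$, and the transition density $\prod_j\{1+x_j^2(y_j-\frac12)\}$ at $y$. This has the form \eqref{motion}, with $\kappa=x_1x_2/36$.

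\begin{theorem}\label{th:rate}
Suppose that Assumptions \ref{as:ci}--\ref{as:p} and \ref{as:est} hold, and that either $\beta$ is known or Assumption~\ref{as:k} holds. Then, with $\hat Q=\hat F^{-1}$,
\[
|\hat\beta-\beta|+\|\hat w-w\|_\circ+\|\hat Q(p)-Q(p)\|_\circ=O_p\big(n^{-s/(2s+1)}\big).
\]
\end{theorem}

\noindent This is the optimal rate for regression on a single variable \citep{s82}, and the rate that \citet{hm07} obtain for the static additive model with an unknown link. We do not claim that it is the best rate for $\beta$ alone.

\section{Application: Dynamic labor supply of taxi drivers}

Whether drivers work toward an income target is a question about the shape of their utility of income \citep{cblt97,f08}. BSX model the end of a shift as a stopping decision, with a single coefficient on income and a quadratic in hours. Our results remove both functional forms.

Let $x_1\ge0$ be cumulative income and $x_2\ge0$ cumulative hours. Quitting pays $U_1(x_1)$. Taking another fare pays $-U_2(x_2)$ and adds an i.i.d., integrable, nonnegative vector $\nu$ to the state. Shocks satisfy Assumption~\ref{as:ci} and Assumption~\ref{as:ar}(v).

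\begin{corollary}
Suppose that $U_1$ is concave and that the slopes of $U_1$ and $U_2$ lie between two positive constants. Given $\beta$, the functions $U_1$, $U_2$ and $Q(p)$ are identified up to additive constants and a common scale.
\end{corollary}

\begin{proof}
Here $w_1=\beta P_1U_1-U_1$ and $w_2=-U_2$. By concavity, $(1-\beta)U_1'\le-w_1'\le U_1'$ almost everywhere. After both axes are reversed, Theorem~\ref{th:ar}(i) applies with $\rho_1=\rho_2=1$. Finally, $U_1=-\sum_{t\ge0}\beta^tP_1^tw_1$, because $U_1$ grows at most linearly.
\end{proof}

The class includes linear utility, smooth risk aversion, and a kink at a fixed target. Both the location of a kink and the ratio of the slopes on its two sides are identified, since neither depends on the scale.

\section{Conclusions}

In monotone stopping and renewal models, one missing interaction in the payoff can replace parametric assumptions on both the payoff and the shocks. The reason is that option values create interactions of a known sign. Under further conditions on the dynamics, the same restriction identifies the discount factor and the agent's beliefs about her shocks. The argument uses a scalar shock difference that is independent over time, so it does not cover more than two actions or serially correlated shocks.

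\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{le:prim}}\label{pf:prim}
Here $K_\beta\phi-\beta P_1\phi$ is constant for each $\phi$. After a constant is absorbed into $w$, the index $v$ is therefore the fixed point of the contraction $\phi\mapsto w+\beta P_1S(\phi)$. Let the slopes of $w$ lie in $[c,C]$, and put $C_1=C/(1-\beta)$ and $C_2=\beta C_1^2\sup f/(1-\beta)$.

Consider the bounded functions $\phi$ with slopes in $[c,C_1]$ and $0\le\Delta_R\phi\le C_2|R|$. This set is closed and contains $w$. For $\phi$ in it, $S(\phi)$ has slopes in $[0,C_1]$. As in \eqref{chain},
\[
0\le DS(\phi)=F(\phi)D\phi+f(\phi)\,\partial_1\phi\,\partial_2\phi\le C_2+C_1^2\sup f .
\]
By \eqref{motion}, $P_1S(\phi)$ obeys the same bounds. So the contraction maps the set into itself, and $v$ belongs to it. On the bounded range of $v$, $f$ is bounded away from zero and $f'$ is bounded. The bounds for $p=F(v)$ follow. \qed

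\subsection{Proof of Lemma~\ref{le:id}}
Expanding $(I-\beta P_0)^{-1}$ as a series shows that $DK_\beta\phi=\bar KD\phi$ for regular $\phi$, where $\bar K=\beta M(I-\beta T_0)^{-1}$. Also, $\Omega_\beta=\beta M(I-\beta T)^{-1}$ and $T-T_0=pM$. The resolvent identity gives
\[
\Omega_\beta-\bar K=\Omega_\beta p\bar K=\bar Kp\,\Omega_\beta .
\]
Hence $(I+\Omega_\beta p)\bar K=\Omega_\beta$, and $I+\Omega_\beta p$ has inverse $I-\bar Kp$. By \eqref{chain},
\begin{equation}\label{dpsi}
D\psi_h(p)=p\,Dh(p)+\gamma\,h'(p).
\end{equation}
Therefore
\[
D[h(p)-K_\beta\psi_h(p)]=(I-\bar Kp)Dh(p)-\bar K[\gamma h'(p)].
\]
Applying $I+\Omega_\beta p$ yields $Dh(p)-\Omega_\beta[\gamma h'(p)]$, which is $L_\beta h'$. \qed

\subsection{Proof of Lemma~\ref{le:mp}}
Suppose that such a $g$ exists. Since $L_\beta q=0$, we may subtract a multiple of $q$ and assume that $g(\lp)=0$. By \eqref{fredholm} and Theorem~\ref{th:main}, $g=\sum_nA_\beta^nJM\sigma\ge0$. Put $\lambda=g/q\in C^1(\cP)$. The equations $L_\beta g=M\sigma$ and $L_\beta q=0$ give
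\[
\gamma\,q(p)\,\lambda'(p)=M\sigma+MN_\beta[\gamma g(p)]-\lambda(p)\,MN_\beta[\gamma q(p)] .
\]
Positivity of $M$ implies $M\sigma\ge c\kappa$, and $|M\omega|\le\|\omega\|\kappa$ for every $\omega\in\B$. The middle term is nonnegative. So the right side lies between $(c-C\lambda(p))\kappa$ and $C\kappa$.

Now $\lambda(\lp)=0$, and $\gamma q(p)$ is bounded above and away from zero. Thus there are $\delta,c_1,C_1>0$ with
\[
c_1\kappa\le\lambda'(p)\le C_1\kappa\qquad\text{on }\{p<\lp+\delta\}.
\]
By continuity in $(x_1,x_2)$, these inequalities hold at every point of that set. For large $n$ they give $c_1\kappa(x^n)\le C_1\kappa(y^n)$, which contradicts Assumption~\ref{as:k}. \qed

\subsection{Proof of Theorem~\ref{th:beta}}
(i) Necessity follows from \eqref{key} and Theorem~\ref{th:main}. For sufficiency, note that $q_b\ge q_0>0$ and $\cP\subset(0,1)$. An antiderivative of $q_b$ therefore extends to the quantile function $\tilde Q$ of a distribution that satisfies Assumption~\ref{as:ci}. Put $\tilde u_0=0$ and $\tilde u_1=\tilde Q(p)-K_b\tilde\Psi(p)$. By Lemma~\ref{le:id}, $\tilde u_1$ is separable. By \eqref{linear}, this structure generates $p$.

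(ii) Let $b\in\mathcal B$. The operator $A_t$ is a power series in $t$ with positive coefficients, and it converges for $|t|<1$. In the norm $\max|g|/q_b$, we thus have $\|A_t\|\le\|A_b\|<1$ for $0\le t\le b$. Hence $q_t=(I-A_t)^{-1}q_0$ is analytic in $t$ on an open interval that contains $[0,b]$. It is also analytic in the Lipschitz norm, because $q_t=q_0+J\Omega_t[\gamma q_t(p)]$ and $J$ is bounded from $\B$ to the Lipschitz functions.

It follows that $t\mapsto L_tq_t\in\B$ is analytic on this interval. It vanishes at the points of $\mathcal B$. If $b$ is not isolated, it vanishes identically, and so $L_0q_0=0$. By \eqref{chain}, $h(p)$ is then separable for any $h$ with $h'=q_0>0$.

(iii) Suppose that $\mathcal B$ contains two points. Either may be regarded as the true one, so call them $\beta<b$. Since $L_bq_b=0$,
\[
L_\beta q_b=M\sigma,\qquad \sigma=(N_b-N_\beta)[\gamma q_b(p)]\ge(b-\beta)\,\gamma\,q_b(p).
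\]
This contradicts Lemma~\ref{le:mp}. \qed

\subsection{Proof of Theorem~\ref{th:ar}}
For small $\delta>0$, the map $\phi\mapsto w+\beta P_1S(\phi)$ is a contraction in the norm $\sup|\phi(x)|/(1+\delta|x|)$, with modulus at most $\beta(1+\delta\E|\nu|)$. The argument of Section~\ref{pf:prim} then shows that $v$ has slopes in some $[c,C]\subset(0,\infty)$, and that $0\le Dv\le C$.

Let $\Lambda=\operatorname{diag}(\rho_1,\rho_2)$. The state reached from $x$ after $t$ periods of action $1$ is $X^{[t]}=\Lambda^tx+\xi_t$, where $\xi_t$ does not depend on $x$. Write $\omega=f(v)\,\partial_1v\,\partial_2v$. Differentiating \eqref{stop} gives $Dv=\beta\rho_1\rho_2P_1[p\,Dv+\omega]$. By iteration,
\[
Dv=\sum_{t\ge1}\beta^t\,\E\pi_t,\qquad \pi_t=(\rho_1\rho_2)^t\,\omega(X^{[t]})\prod_{j=1}^{t-1}p(X^{[j]}).
\]
In particular $Dv\le C\Gamma$, where
\[
\Gamma(x)=\sum_{t\ge1}(\beta\rho_1\rho_2)^t\,\E f\big(v(X^{[t]})\big)
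\]
is bounded and continuous.

Let a second structure, marked by tildes, generate the same $p$. Then $\tilde v=H(v)$, where $H=\tilde F^{-1}\circ F$ is twice continuously differentiable. By the slope bounds, $\lambda=H'$ lies between two positive constants on the range of $v$. Since $\tilde f(\tilde v)\lambda(v)=f(v)$, we have $\tilde\omega=\lambda(v)\omega$. The chain rule now gives
\begin{equation}\label{lam}
\lambda'(v)\,\partial_1v\,\partial_2v=D\tilde v-\lambda(v)Dv,\qquad
D\tilde v=\sum_{t\ge1}\tilde\beta^t\,\E\big[\pi_t\,\lambda(v(X^{[t]}))\big].
\end{equation}
These identities hold almost everywhere. The inequalities drawn from them below involve only continuous functions, so they hold everywhere.

(i) Let $\tilde\beta=\beta$. Let $\underline\lambda$ and $\overline\lambda$ be the infimum and supremum of $\lambda$ on the range of $v$. By \eqref{lam},
\[
-C\,\Gamma\,\big(\lambda(v)-\underline\lambda\big)\le\lambda'(v)\le C\,\Gamma\,\big(\overline\lambda-\lambda(v)\big).
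\]
The diagonal $x=(r,r)$ meets every level set of $v$. Along it, $v(X^{[t]})$ increases in $r$ with slope at least $c\rho_1^t$. Since $f$ integrates to one,
\[
\int_{\mathcal U}\Gamma(r,r)\,dr\le c^{-1}\sum_{t\ge1}(\beta\rho_2)^t<\infty .
\]
The function $\ell(r)=\lambda(v(r,r))-\underline\lambda$ is nonnegative and satisfies $\ell'\ge-C\Gamma\ell$. By Gronwall's inequality, there is $c_1>0$ with $\ell(r')\ge c_1\ell(r)$ whenever $r'\ge r$. As $\inf\ell=0$, it follows that $\ell$ tends to zero at the lower end of $\mathcal U$. The same argument applies to $\overline\lambda-\lambda(v(r,r))$. Hence $\underline\lambda=\overline\lambda$. So $H$ is affine on the range of $v$, and \eqref{stop} gives the claim for $w$.

(ii) Fix $r\in\R$. We first find states $x^n$ such that
\begin{equation}\label{escape}
v(x^n)=r,\qquad |v(\Lambda^tx^n)|\to\infty\ \text{ for every }t\ge1.
\end{equation}
Let $y^n$ be the point with first coordinate $n$ and $v(y^n)=r$. Its second coordinate is $O(n)$. Since $\rho_2<\rho_1$, the slope bounds give a $t_0$ such that $v(\Lambda^ty^n)\to\infty$ for all $t\ge t_0$. Pass to a subsequence along which, for each $t<t_0$, the sequence $|v(\Lambda^ty^n)|$ is either bounded or tends to infinity. Let $t^*\ge0$ be the largest $t$ for which it is bounded. A bounded shift in the first coordinate of $\Lambda^{t^*}y^n$ produces a point $x^n$ with $v(x^n)=r$. These points satisfy \eqref{escape}.

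By \eqref{lam}, $|\lambda'(v)|\le C(\Gamma+\tilde\Gamma)$, where $\tilde\Gamma$ is built from the second structure. Starting from $x^n$, both $|v(X^{[t]})|$ and $|\tilde v(X^{[t]})|$ tend to infinity for each $t\ge1$ and each value of $\xi_t$. Dominated convergence gives $\Gamma(x^n)+\tilde\Gamma(x^n)\to0$. Thus $\lambda'(r)=0$. As $r$ was arbitrary, $H$ is affine on $\R$. Now \eqref{lam} reads $\sum_t(\tilde\beta^t-\beta^t)\E\pi_t=0$. Each $\E\pi_t$ is positive, so $\tilde\beta=\beta$.

(iii) The slope bounds remain valid, and so does $0\le Dv\le C\Gamma$ if $G'$ replaces $f$ in $\Gamma$. The first identity in \eqref{lam} is unchanged. These are the only facts used in (ii) to show that $H$ is affine. After changing the location and scale of the second structure, we may therefore assume that $\tilde v=v$ and $\tilde F=F$.

Put $\chi=\beta S_G-\tilde\beta S_{\tilde G}$. Then $P_1\chi(v)=\tilde w-w$ is separable. So the bounded function $\zeta=D\chi(v)$ satisfies $\E\zeta(y+\nu)=0$ for almost every $y$. Wiener's Tauberian theorem states that if an integrable kernel has a Fourier transform without zeros, then convolution with it is injective on $L^\infty$. Apply it to the density of $-\nu$ plus an independent normal vector. This gives $\zeta=0$.

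By the chain rule, $|\chi''(v)|\le C\Gamma$, and \eqref{escape} gives $\chi''=0$. Thus $\chi'=\beta G-\tilde\beta\tilde G$ is constant. Its limit at $-\infty$ is $0$, and its limit at $+\infty$ is $\beta-\tilde\beta$. Hence $\tilde\beta=\beta$ and $\tilde G=G$. \qed

\subsection{Proof of Proposition~\ref{pr:other}}
(i) Normalize $q(\lp)=1$. Separability of $w$ gives $DQ(p)=DK_\beta\Psi(p)$. The derivation of \eqref{fredholm} then gives $q=q_0+A^*_\beta q$, where
\[
A^*_\beta g=JDK_\beta\Big[\int_{\lp}^{p}r\,g(r)\,dr\Big].
\]
This operator is compact on $C(\cP)$, since $J$ maps boundedly into the Lipschitz functions. It is analytic in complex $\beta$ for $|\beta|<1$, and $A_0^*=0$. By the analytic Fredholm theorem \citep[Theorem VI.14]{rs80}, if such a family makes $I-A^*_\beta$ invertible at one point of the disc, it does so outside a set with no accumulation point in the disc. Outside that set, $q$ is unique.

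(ii) Let $P_0=0$, let $X$ be uniform, and put $p(x)=(1+x_1+\delta x_2)/4$ for small $\delta>0$. Let $(Q_j,\Psi_j)$, $j=1,2$, belong to the logistic and normal distributions. Define
\[
r_j(x)=\Delta_{[0,x_1]\times[0,x_2]}Q_j(p).
\]
Then $r_j=O(\delta)$ uniformly, and $Q_j(p)-r_j$ is separable. The derivatives $Q_1'$ and $Q_2'$ are not proportional on $[\frac14,\frac12]$. So $1,\Psi_1(p),\Psi_2(p)$ are linearly independent even at $\delta=0$. Their span therefore contains functions $e_1,e_2$, bounded uniformly for small $\delta$, with $\int e_j=0$ and $\int e_j\Psi_i(p)=1\{i=j\}$.

For small $\delta$, the function $1+\beta^{-1}\sum_jr_j(x)e_j(y)$ is a positive density in $y$. Take it as the transition density under action $1$. Then $\beta P_1\Psi_j(p)-r_j$ is constant. Hence $Q_j(p)-\beta P_1\Psi_j(p)$ is separable for both $j$, and \eqref{linear} completes the proof. \qed

\subsection{Proof of Theorem~\ref{th:rate}}
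We treat unknown $\beta$. If $\beta$ is known, omit the coordinate $t$ below; Assumption~\ref{as:k} is then not used.

\emph{Step 1: choice probabilities.} The Bellman map is a contraction with modulus at most $\bar\beta$. On $\Theta$ this gives $|V|\le k\bar C/(1-\bar\beta)$ and $|v|\le B-1$. It also gives
\[
\|p_\vartheta-p_{\tilde\vartheta}\|_\infty\le C\Big(|\beta-\tilde\beta|+\|w-\tilde w\|_\infty+\sup_{[-B,B]}|F-\tilde F|\Big).
\]
A ball of $C^s$ on an interval has $\varepsilon$-entropy $O(\varepsilon^{-1/s})$ in the supremum norm, so $\{p_\vartheta\}$ does too. With bounded responses, least squares over a bounded class that has this entropy and contains the regression function converges in $L^2$ at rate $n^{-s/(2s+1)}$ \citep[Theorems 2.7.1 and 3.2.5, Lemma 3.4.2]{vw96}. It remains to bound the structural error by a multiple of $\|p_\vartheta-p\|_2$ when the latter is small.

\emph{Step 2: a linear inequality.} By Assumption~\ref{as:est}(iii), $K_\beta$ is bounded from $L^2$ to $C^3$ and is smooth in $\beta$. It is therefore compact on $L^2_\circ$, and the true $p$ is in $C^3$. Write $\dot K=\partial_\beta K_\beta=(P_1-P_0)(I-\beta P_0)^{-2}$.

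Let $\mathcal H\subset L^2_\circ$ be the closed subspace of functions of $p$, and $\mathcal A\subset L^2_\circ$ the closed subspace of additive functions. For $h\in C^1(\cP)$ with $\int_{\cX}h(p)=0$, we have $\psi_h(p)=p\,h(p)-\int_{\lp}^ph$ up to a constant. The last term has gradient $h(p)\nabla p$. Poincar\'e's inequality on the cube thus gives $\|\psi_h(p)\|_\circ\le C\|h(p)\|_\circ$. So $h(p)\mapsto\psi_h(p)$ extends to a bounded operator $\Sigma:\mathcal H\to L^2_\circ$. On $\mathcal H\times\mathcal A\times\R$, define
\[
\mathcal L(\phi,a,t)=\phi-a-K_\beta\Sigma\phi-t\,\dot K\Psi(p).
\]

The orthogonal projection $\Pi:\mathcal H\to\mathcal A$ is the sum of the conditional expectations given each $x_j$, under Lebesgue measure. We claim that each is compact. Let $\varphi(\tau)$ and $\varphi(\tau\mid x_j)$ be the marginal and conditional densities of $p$. Conditioning on $x_j$ leaves $x_1$ or $x_2$ free, so $\varphi(\tau\mid x_j)\le1/c$ by Assumption~\ref{as:p}. The squared Hilbert--Schmidt norm is therefore at most
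\[
\iint\frac{\varphi(\tau\mid x_j)^2}{\varphi(\tau)}\,dx_j\,d\tau\le\frac1c ,
\]
which proves the claim.

The orthogonal decomposition $\phi-a=(\phi-\Pi\phi)+(\Pi\phi-a)$ gives $\|\phi\|_\circ+\|a\|_\circ\le2\|\phi-a\|_\circ+2\|\Pi\phi\|_\circ$. Hence, for $e=(\phi,a,t)$, we have $\|e\|\le C(\|\mathcal Le\|_\circ+\|\mathcal Ce\|)$ with $\mathcal C$ compact. It follows that
\begin{equation}\label{closed}
\operatorname{dist}(e,\ker\mathcal L)\le C\|\mathcal Le\|_\circ .
\end{equation}
Indeed, otherwise there are unit vectors $e_n\perp\ker\mathcal L$ with $\mathcal Le_n\to0$. A subsequence along which $\mathcal Ce_n$ converges is Cauchy. Its limit is a unit vector that lies in the kernel and is orthogonal to it, which is impossible.

\emph{Step 3: the kernel.} Let $\mathcal L(h(p),a,t)=0$. Then $h(p)=\sum_ja_j(x_j)+\chi$ almost everywhere, with $\chi\in C^3$. We first show that $h$ is smooth.

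The image of the open cube under $p$ is an interval that is dense in $\cP$, so it contains any interior point $\tau_0$ of $\cP$. We can therefore fix $z$ such that the identity holds for almost every $(x_1,x_2)$ and $p(\cdot,\cdot,z)$ equals $\tau_0$ at an interior point. Near that point, the curve $p=\tau$ can be written both as $x_2=\xi_2(x_1,\tau)$ and as $x_1=\xi_1(x_2,\tau)$, with $\xi_1,\xi_2\in C^3$. Integrate the identity along this curve against a smooth density $\zeta(x_1)$ with small support. For almost every $\tau$ near $\tau_0$,
\begin{multline*}
h(\tau)=\text{constant}+\int\zeta(x_1)\,\chi\big(x_1,\xi_2(x_1,\tau),z\big)\,dx_1\\
+\int a_2(x_2)\,\zeta\big(\xi_1(x_2,\tau)\big)\,\big|\partial_{x_2}\xi_1(x_2,\tau)\big|\,dx_2 .
\end{multline*}
The right side is $C^2$ in $\tau$. So we may take $h$ to be $C^2$ in the interior of $\cP$.

On the open cube we now have $\gamma h''(p)+h'(p)Dp=D\chi$. Thus $|h''|\le C(1+|h'|)$, and $h'$ is Lipschitz on $\cP$. The same equation, read along segments that end at a minimizer or a maximizer of $p$, shows that $h''$ has limits at the endpoints. Hence $h\in C^2(\cP)$.

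Lemma~\ref{le:id} now gives $L_\beta h'=t(I+\Omega_\beta p)M\sigma_0$, where $\sigma_0=(I-\beta T_0)^{-2}D\Psi(p)$. By \eqref{key} and \eqref{dpsi}, $\sigma_0\ge D\Psi(p)\ge\gamma q(p)$. Therefore $L_\beta h'=tM\sigma$, where $\sigma=\sigma_0+N_\beta pM\sigma_0$ is bounded below by a positive constant. Lemma~\ref{le:mp} forces $t=0$. Then \eqref{fredholm} and Theorem~\ref{th:main} show that $h'$ is a multiple of $q$. So $\ker\mathcal L$ is spanned by $e^*=(Q(p),w,0)$.

\emph{Step 4: the nonlinear inequality.} Take any sequence $\vartheta_n=(\beta_n,w_n,F_n)$ in $\Theta$ with $\delta_n=\|p_{\vartheta_n}-p\|_2\to0$. Put
\[
e_n=\big(Q_n(p)-Q(p),\ w_n-w,\ \beta_n-\beta\big).
\]
It suffices to show that $\|e_n\|=O(\delta_n)$.

The functions $p_\vartheta$ are uniformly Lipschitz, so $p_{\vartheta_n}\to p$ uniformly. The interval $F_n([-B,B])$ contains a $1/\bar C$ neighborhood of the range of $p_{\vartheta_n}$, and so it eventually contains $\cP$. On this interval, $Q_n$ and $\Psi_n$ are $\bar C$-Lipschitz. Replacing $p_{\vartheta_n}$ by $p$ in \eqref{linear} for $\vartheta_n$ therefore gives
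\begin{equation}\label{approx}
\|Q_n(p)-w_n-K_{\beta_n}\Sigma Q_n(p)\|_\circ=O(\delta_n).
\end{equation}

The $Q_n$ are bounded in $C^3(\cP)$, with $Q_n'\ge1/\bar C$, and the $w_n$ are bounded in $C^3$. So every subsequence of $(\beta_n,w_n,Q_n)$ has a further subsequence that converges in $C^2$. By \eqref{approx}, the limit solves \eqref{linear} up to a constant. Theorems \ref{th:main} and \ref{th:beta}, together with $\|w_n\|_\circ=1$, then imply that $e_n\to0$.

Subtracting the true equation \eqref{linear} inside \eqref{approx} gives $\|\mathcal Le_n\|_\circ=O(\delta_n+\|e_n\|^2)$. By \eqref{closed} and Step 3, there are scalars $\alpha_n$ with
\[
e_n=\alpha_ne^*+O(\delta_n+\|e_n\|^2).
\]
Since $w_n$ and $w$ are unit vectors, $\langle w_n-w,w\rangle=-\|w_n-w\|_\circ^2/2$. Thus $\alpha_n=O(\delta_n+\|e_n\|^2)$ as well. Because $e_n\to0$, we conclude that $\|e_n\|=O(\delta_n)$. \qed

\end{document}
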